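# Training a monotone combiner on many features in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a sample of $q$ points with $k$ real features and binary labels. Grosman showed that it has a unique partitioning into layers that is optimal for both the AUC and the Neyman-Pearson criterion, and computed it in $O(q^6)$ operations. Modern flow algorithms reduce the cost to roughly the size of a graph representing the order of the points. For $k=c\log q$, such a graph may need $q^{2-O(1/c)}/c^2$ arcs. We give a randomized algorithm that never builds this graph and computes the exact partitioning in time $q^{2-\Omega(1/\log c)}$, for $2\le c\le(\log q)^{O(1)}$. More generally, training admits the same saving in the exponent, up to a constant factor, as finding a single violation of monotonicity.

## 1 Introduction

Many classifiers are expected to respect the order of their inputs: raising a feature should never lower the score. Grosman [1] trains such a classifier by dividing the sample into layers. His *finest Neyman-Pearson partitioning* is unique and maximizes the AUC. Theorems 6.4 and 7.15 of [1] construct it in $O(q^6)$ operations.

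For few features, much better bounds follow from known results. The partitioning is the isotonic regression of the labels, and it can be found by $O(\log q)$ minimum cuts. For fixed $k$, the order of the points is represented by a graph with $q(\log q)^{O(1)}$ arcs [2], and cuts take almost linear time [3, 4, 5].

A combiner may, however, receive the outputs of many base classifiers. Write $k=c\log q$. The combinatorial methods for handling the order then save about $1/(c\log c)$ in the exponent of $q^2$ [6, 7]. We show that no graph representation can save more than $O(1/c)$, apart from a factor $c^2$. For $k\ge\log^2q$, this whole approach is therefore quadratic up to factors polynomial in $k$.

One much simpler question can be answered faster:

*Is some positive point below some negative point?*

The polynomial method decides this in time $q^{2-\Omega(1/\log c)}$ [7, 8], but it yields no small graph on which to compute a flow. Our main result, Theorem 6.3, shows that a fast test for this question is nevertheless enough. A saving of $\gamma$ in the exponent of the test gives a saving of $\gamma/25$ for exact training.

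| Number of features | Graph representation and fast flows | This paper |
|---|---|---|
| $c\log q$, with $c$ a large constant | at best $q^{2-O(1/c)}$ | $q^{2-\Omega(1/\log c)}$ |
| $(\log q)^A$, with $A\ge2$ fixed | at best $q^2/(\log q)^{O(1)}$ | $q^{2-\Omega(1/\log\log q)}$ |

A saving of larger order would improve the best known algorithm for orthogonal vectors. We claim no improvement for fixed $k$.

The paper proceeds as follows. Section 2 reduces training to flows. Sections 3 and 4 provide two tools, which Sections 5 and 6 combine into the algorithm. Section 7 contains the lower bounds. Sections 8 and 9 discuss earlier work and open problems.

## 2 From Neyman-Pearson layers to a maximum flow problem

We count arithmetic operations and comparisons, take logarithms to base 2, and assume that $q$ is large. The notation $O^*$ hides a factor $\exp(O(\log^{1-a}q))$, where $a>0$ is an absolute constant. A maximum flow on $m\le q^{O(1)}$ arcs with polynomially bounded integer capacities takes time $O^*(m)$ [3, 4]. All our finite capacities take this form after scaling by a common denominator.

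Let $V$ be the set of distinct sample points. Let $w(v)$ be the multiplicity of $v$, and $p(v)$ its number of positive labels. Functions on $V$ are extended to subsets by summation. A subset of $L\subset V$ is *monotone in $L$* if it is closed upwards within $L$.

**Definition 2.1** (Optimal partitioning). An ordered partition $L_1,L_2,\dots$ of $V$, with densities $\rho_i=p(L_i)/w(L_i)$, is *optimal* if

1. every union $L_1\cup\dots\cup L_i$ is monotone in $V$;
2. $\rho_1>\rho_2>\cdots$;
3. $p(Y)\le\rho_iw(Y)$ whenever $Y$ is monotone in $L_i$.

This is the finest Neyman-Pearson partitioning with layers of equal quality merged. Its uniqueness and its two optimality properties are Theorem 5.3, Lemma 4.11 and Corollary 6.5 of [1].

**Optimization problem 2.2.** Suppose $V$ is divided into pieces and carries integer weights with $|b(v)|\le q^{O(1)}$. Call $(v,v')$ an *order arc* if $v\le v'$ are distinct points of the same piece. Maximize $b(X)$ over all sets $X$ that no order arc leaves.

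The following bisection is standard [9, 10].

**Lemma 2.3.** *The optimal partitioning can be found by solving $O(\log q)$ instances of Optimization problem 2.2.*

*Proof.* Let a piece be a union of consecutive layers, and let $\lambda$ differ from all densities. For $Y$ monotone in the piece, property 3 gives
$$p(Y)-\lambda w(Y)\le\sum_i(\rho_i-\lambda)\,w(Y\cap L_i).$$
Hence the unique maximizer is the union of the layers of the piece with $\rho_i>\lambda$.

Choose the least $j$ with $2^j>q^2$, and use as thresholds the odd multiples of $2^{-j-1}$ in $(0,1)$. Densities have denominators at most $q$. Thus no density is a threshold, and any two are separated by one. Perform a binary search over the thresholds in all current pieces simultaneously, with $b=2^{j+1}(p-\lambda w)$. □

Optimization problem 2.2 is a minimum cut problem [11]. Give the order arcs infinite capacity. Add an arc $(s,v)$ of capacity $b(v)$ when $b(v)>0$, and an arc $(v,t)$ of capacity $-b(v)$ when $b(v)<0$.

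We improve an integral flow in stages. Before each stage we cancel undirected cycles with dynamic trees [12], so that the order arcs carrying flow form a forest. The *residual network* then consists of

- all order arcs;
- the remaining capacities out of $s$ and into $t$;
- a set $E$ of fewer than $q$ reverse arcs, with positive integer capacities $u(e)\le q^{O(1)}$.

For $X\subset V$, we write $u(X)$ for the capacity of the arcs of $E$ that leave $X$.

## 3 Listing violated constraints

**Assumption 3.1** (Pair test). Let $0<\gamma\le1/2$ and $g=\lceil q^{1/5}\rceil$. Given two sets $A,B\subset\mathbb R^k$ of at most $g$ points each, one can decide in time $O(kg^{2-\gamma})$ whether $v\le v'$ for some $v\in A$ and $v'\in B$.

The test may have bounded error, since $O(\log q)$ repetitions make all its answers correct with high probability. We fix
$$r=\lceil q^{\gamma/25}\rceil .$$

The algorithm knows only some of the order arcs, which we call *stored*. To begin, select every ordered pair independently with probability $q^{-1/2}$, and store the selected pairs that are order arcs. This is the sampling idea of Clarkson [13].

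**Lemma 3.2.** *With high probability the following holds for all disjoint $A,B\subset V$. If no selected order arc goes from $A$ to $B$, then at most $3q^{3/2}$ order arcs do, and they can be listed in time $O^*(kq^{2-\gamma/5})$.*

*Proof.* There are at most $3^q$ pairs $(A,B)$. A pair with more than $3q^{3/2}$ order arcs is missed with probability at most $e^{-3q}$.

For the listing, treat pieces of size at most $g$ by direct comparison. In every other piece, divide the points of $A$ and of $B$ into groups of size $g$, with one smaller group allowed on each side. Apply the pair test to the $O(q^2/g^2)$ resulting pairs of groups. Compare all points directly where the answer is positive. This costs $O^*(kq^2g^{-\gamma}+kq^{3/2}g^2)$, which is within the stated bound. □

## 4 Cuts in a growing network

We will repeatedly compute a cut and store the order arcs that violate it. The stored network has about $q^2/r$ arcs, and we need more than $r$ cuts. We therefore cannot afford even to read the network for each cut. Two published data structures allow us to avoid this.

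**Fact 4.1** (Minimum ratio cycle solver; a special case of [14, Theorem 3.8]). *Consider a graph of size $q^{O(1)}$ with gradients $g_e$ and positive lengths $\ell_e$, where $|g_e|,\ell_e,1/\ell_e\le q^{O(1)}$. Write $\|\Delta\|=\sum_e\ell_e|\Delta_e|$. There is $\varrho\in(0,1]$ with $1/\varrho=O^*(1)$ such that, for parameters $\kappa,\varepsilon\in(0,1)$ with $1/\kappa,1/\varepsilon=O^*(1)$, one can maintain a circulation $f$ under the following operations:*

- *insert an arc with flow zero, or change the gradient and length of an arc;*
- *take a step, which either certifies $g^\top\Delta\ge-\kappa\|\Delta\|$ for all circulations $\Delta$, or adds to $f$ a circulation with $g^\top\Delta=-\varrho\kappa\varepsilon$ and $\|\Delta\|\le\varepsilon$.*

*Steps report arcs together with their flows, so that $f_e$ stays within $\varepsilon/\ell_e$ of its last reported value. The amortized time per operation, including reports, is $O^*(1)$.*

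**Fact 4.2** (Dynamic spanner [15]). *In an undirected graph on $O(q)$ vertices, under adaptively chosen edge insertions and deletions, one can maintain with high probability a subgraph with $O^*(q)$ edges that preserves distances up to a factor $\varsigma=O^*(1)$. The amortized update time is $O^*(1)$.*

Fact 4.2 extends to lengths between $q^{-O(1)}$ and $q^{O(1)}$ by treating each power of two separately.

**Lemma 4.3.** *Consider a network with $O(q)$ vertices and $O^*(q)$ arcs of finite, polynomially bounded capacity. Infinite arcs are inserted over time. They avoid $s$ and $t$ and form no directed cycle. Suppose that there are at most $m$ arcs in total, where $q\le m\le q^{O(1)}$, and that the maximum flow never exceeds $U\le q^{O(1)}$. Let $q^{-O(1)}\le\eta\le U$.*

*Then we can answer $T$ requests for a cut within $2\eta$ of the current minimum in total time $O^*(mU/\eta+Tq^{3/2})$.*

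*Proof.* **Step 1: A potential.** Add an infinite arc $e_0=(t,s)$. Put $\delta=\eta/(mq)$ and
$$h(x)=\begin{cases}-\ln(1+x/\delta),&x\ge0,\\ e^{-x/\delta}-1,&x<0.\end{cases}$$
The function $\omega=-h'$ is positive, $1/\omega$ is 1-Lipschitz, and $x\omega(x)\le1$. For a circulation $f$, with capacities denoted by $u_e$, define
$$\Phi(f)=-\frac m\eta f_{e_0}+\sum_eh(f_e)+\sum_{e\text{ finite}}h(u_e-f_e).$$
We start at $f=0$, where $\Phi\le0$. Insertions do not change $\Phi$.

Suppose $\Phi(f)\le0$, and let $\nu\ge0$ be the largest violation of a constraint $0\le f_e\le u_e$. The infinite arcs are acyclic, so each of them leaves a set that no infinite arc enters. Conservation across this set gives $|f_e|\le q^{O(1)}(1+\nu)$. Consequently $e^{\nu/\delta}\le q^{O(1)}(1+\nu)$. It follows that $\nu=O(\delta\log q)$ and $m\nu\le\eta/2$.

If $F$ is the current maximum flow value, conservation across a minimum cut now gives
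$$f_{e_0}\le F+\eta/2. \tag{1}$$
In particular, $\Phi\ge-O^*(mU/\eta)$.

**Step 2: Descent.** Let $g=\nabla\Phi$ and $\ell_e=\omega(f_e)+\omega(u_e-f_e)$, omitting the second term for infinite arcs. By Step 1 these numbers lie in the range required by Fact 4.1. Use that structure with
$$\kappa=\frac1{16\varsigma},\qquad\varepsilon=\frac{\varrho\kappa}6.$$
Supply it with the values $\tilde g_e,\tilde\ell_e$ computed at the last report of each arc.

Throughout a step, $f_e$ is within $2\varepsilon/\tilde\ell_e$ of its reported value. Since $1/\omega$ is 1-Lipschitz,
$$|g_e-\tilde g_e|\le3\varepsilon\tilde\ell_e,\qquad|\ell_e-\tilde\ell_e|\le3\varepsilon\tilde\ell_e. \tag{2}$$
A successful step therefore lowers $\Phi$ by at least $\varrho\kappa\varepsilon-3\varepsilon^2=3\varepsilon^2$. There are $O^*(mU/\eta)$ such steps in total. We also maintain a spanner for the lengths $\tilde\ell$.

**Step 3: Vertex values.** At a request, take steps until the certificate appears. For a function $\pi$ on the vertices and an arc $e=(v,v')$, write $\pi_e=\pi(v')-\pi(v)$. The certificate excludes negative cycles in the system of difference constraints
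$$|\pi_e-\tilde g_e|\le\kappa\tilde\ell_e .$$
Thus this system has a solution $\pi^*$.

Solve it on the spanner only, with tolerance $2\kappa$ to allow for rounding. This takes time $O^*(q^{3/2})$ [16]. For the solution $\pi$, the function $\pi-\pi^*$ changes by at most $3\kappa\tilde\ell_e$ along a spanner edge. It therefore changes by at most $3\kappa\varsigma\tilde\ell_e$ along any arc. Hence $|\pi_e-\tilde g_e|\le\tilde\ell_e/4$, and by (2),
$$|\pi_e-g_e|\le\ell_e/2\quad\text{for all arcs }e. \tag{3}$$

**Step 4: A cut.** By (3), infinite arcs have $\pi_e<0$, and $D=\pi(t)-\pi(s)\ge m/\eta$. For $e\ne e_0$ we also have $-\pi_e\le\frac32\omega(f_e)$. For finite $e$ we have $\pi_e\le\frac32\omega(u_e-f_e)$. Using $x\omega(x)\le1$ and the convention $\infty\cdot0=0$, we obtain
$$u_e\max(\pi_e,0)\le f_e\pi_e+\tfrac32\qquad(e\neq e_0).$$
Since $f$ is a circulation, $\sum_{e\ne e_0}f_e\pi_e=f_{e_0}D$. Thus the cuts $\{\pi\le\theta\}$, for $\pi(s)\le\theta<\pi(t)$, have average capacity at most $f_{e_0}+\frac32\eta$. By (1) this is at most $F+2\eta$. No infinite arc leaves these cuts, so the best one is found by sorting and scanning the finite arcs. □

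## 5 Subquadratic time construction algorithm Part I

A cut of the stored network may still violate order arcs. We will average many such cuts, so that every violation becomes small, and then remove the violations by adding a small increasing function. This correction is expensive on arcs of $E$ that run against the order. The next definition keeps their cost under control.

Fix an integer $H=O(\log q)$ with $2\sum_{e\in E}u(e)\le2^H$. Let $K=O(\log^2q)$ be the number of rounds in Lemma 6.1 below, and put
$$Z=8H,\qquad\psi=\frac1{3KZH}.$$
A *hub* is an additional vertex $z$, joined to each $v\in V$ in both directions by arcs of capacity $a_z(v)\ge0$.

**Definition 5.1** (Scaffold). A *scaffold of level $i\le H$* consists of an ordered partition of $V$ into *cells* and at most $ir$ hubs. An arc is *backward* if it goes from a later cell to an earlier one. We require:

1. Every cell has at most $q/r$ points, and no order arc is backward.
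2. Every backward arc of $E$ is either declared *loose* or assigned to a hub. The arcs at $v$ that are assigned to $z$ have total capacity at most $a_z(v)/\psi$.
3. For every $X\subset V$ that no stored arc leaves,
$$\hat u(X):=u(X)+\sum_z\min\{a_z(X),a_z(V\setminus X)\}\le(1+1/H)^i\,u(X). \tag{4}$$

We write $C$ for the total capacity of the loose arcs.

Condition (4) says that the hubs increase cuts by a factor less than 3. It remains true when more arcs are stored. For level 0, take single points in lexicographic order as cells, use no hubs, and declare all of $E$ loose.

Let $\mathcal B$ be a family of at most $r$ disjoint subsets of $V$. The network $\mathcal N(\mathcal B)$ contains the order arcs and the arcs of $E$ inside each $B\in\mathcal B$. Each $B$ also receives its own copy of every hub, joined only to the points of $B$. Finite capacities out of $s$ and into $t$ are specified in each application.

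**Lemma 5.2.** *Suppose a scaffold is given and $O^*(q^2/r)$ arcs are stored. Let $1\le U\le q^{O(1)}$ bound both $C$ and the maximum flow in $\mathcal N(\mathcal B)$. Let $0<\varepsilon\le1$ with $1/\varepsilon=O^*(1)$.*

*In time $O^*(kq^2/r)$, storing $O^*(q^2/r)$ further arcs, we can find a flow in $\mathcal N(\mathcal B)$ and a cut of $\mathcal N(\mathcal B)$ whose values differ by at most $\varepsilon U$. All order arcs used by the flow are stored.*

*Proof.* Group consecutive cells into at most $r+1$ blocks of size at most $2q/r$. Let $\beta(v)\in\{0,\dots,r\}$ be the index of the block of $v$. Store all order arcs inside blocks, by direct comparison.

Call $s$, $t$ and the hub copies *poles*. There are at most $\Pi=Hr^2+2$ poles. Put
$$\alpha=\frac\varepsilon{10},\qquad W=\frac r{\psi\alpha},\qquad T=\left\lceil\frac{2(W+r)\Pi}\alpha\right\rceil=O^*(r^3).$$

Apply Lemma 4.3 with $\eta=\alpha U$ to $\mathcal N(\mathcal B)$, keeping only the stored order arcs. For $j=1,\dots,T$, request a cut $X_j$. Then list, store and insert all order arcs of $\mathcal N(\mathcal B)$ that leave it. Lemma 3.2 applies within each $B$.

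The listings cost $O^*(kr^4q^{2-\gamma/5})=O^*(kq^2/r)$ and produce $O^*(r^4q^{3/2})$ arcs. The cost of Lemma 4.3 is $O^*(q^2/r)$. Finally, compute a maximum flow in the stored network, and let $F$ be its value.

It remains to construct the cut. Let $y(v)$ count the cuts $X_j$ that contain $v$, so that $y(s)=T$ and $y(t)=0$. Summing over the finite arcs,
$$\sum_{e=(v,v')}u_e\max\{y(v)-y(v'),0\}\le Y:=T(F+2\alpha U). \tag{5}$$
An order arc leaves at most one $X_j$, and it leaves none if it lies inside a block. Define $y'=y+\beta$ on points and $y'=y$ on poles. Then $y'$ does not decrease along any order arc of $\mathcal N(\mathcal B)$, whether stored or not.

Call $\theta\in(0,T)$ *admissible* if $|\theta-y(z)|>W+r$ for all poles $z$. The admissible values have measure at least $(1-\alpha)T$. We integrate the capacity of the cut $\{y'>\theta\}$ over them.

A finite arc contributes at most its term in (5) plus $r$ times its capacity. We account for the extra term as follows.

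- It is unnecessary for arcs of $E$ that are not backward.
- For loose arcs it totals at most $rC$.
- Every remaining arc is incident or assigned to a pole $z$. If the $y$-values of both its ends are within $W$ of $y(z)$, no admissible threshold cuts it.

It remains to bound the arcs of the third kind that have an end farther away. For each such end $v$, one of the arcs between $v$ and $z$ has a drop greater than $W$ in (5). Arcs with such a drop have total capacity at most $Y/W$. Including their reverse arcs and using property 2, the capacity in question is at most
$$(2+1/\psi)\,Y/W\le3\alpha Y/r .$$

The integral is therefore at most $(1+3\alpha)Y+rC$. Some admissible cut has capacity at most
$$\frac{(1+3\alpha)(F+2\alpha U)+\alpha U}{1-\alpha}\le F+\varepsilon U.$$
We find it by sorting. □

## 6 Subquadratic time construction algorithm Part II

The accuracy of Lemma 5.2 is limited by $C$. We now use the lemma itself to halve $C$. The tool is the cut-matching game [19, 20], of which we prove the form needed here.

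Let $d$ be positive integer weights on a set $B$ of at most $q$ points, with $d(B)\le q^{O(1)}$, and put $\mu=d/d(B)$. In round $j$ we split $d=d^++d^-$ into two nonnegative parts of equal total weight. We then receive a transport plan from $d^+$ to $d^-$ and another from $d^-$ to $d^+$. Their sum $M_j$ has row and column sums $d$. Set
$$P_j=\tfrac12\left(I+\operatorname{diag}(d)^{-1}M_j\right).$$

**Lemma 6.1.** *The splits can be chosen so that, after $K=O(\log^2q)$ rounds, every row of $P_K\cdots P_1$ is entrywise at least $0.9\mu$, with high probability and whatever plans are received.*

*Proof.* Let $x_v$ be row $v$ of the current product, minus $\mu$. Then $\sum_vd(v)x_v=0$. Put $\Psi=\sum_vd(v)\|x_v\|_2^2$. By convexity and the parallelogram law, round $j$ lowers $\Psi$ by at least
$$\tfrac14\sum_{v,v'}M_j(v,v')\,\|x_v-x_{v'}\|_2^2 .$$

Draw a random sign vector, and let $\zeta_v$ be its inner product with $x_v$. These numbers are computed by applying the earlier matrices in turn. Split $d$ at a weighted median $\bar\zeta$ of the $\zeta_v$. Every entry of $M_j$ joins opposite sides of the median, so
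$$\sum_{v,v'}M_j(v,v')(\zeta_v-\zeta_{v'})^2\ge\sum_vd(v)(\zeta_v-\bar\zeta)^2\ge\sum_vd(v)\zeta_v^2 .$$
The last sum has mean $\Psi$ and second moment at most $3\Psi^2$. By the Paley-Zygmund inequality, it is at least $\Psi/2$ with probability at least $1/12$. By Hoeffding's inequality, with high probability all pairs satisfy $(\zeta_v-\zeta_{v'})^2\le O(\log q)\|x_v-x_{v'}\|_2^2$.

Thus $\Psi$ never increases, and each round multiplies it by at most $1-\Omega(1/\log q)$ with constant probability. After $O(\log^2q)$ rounds, $\Psi\le(10d(B))^{-2}$ with high probability. This gives the assertion. □

**Lemma 6.2.** *Given a scaffold of level $i<H$ with loose capacity $C>0$, we can construct, with high probability and in time $O^*(kq^2/r)$, a scaffold of level $i+1$ with loose capacity at most $C/2$.*

*Proof.* Let $d(v)$ be the loose capacity at $v$, so that $d(V)=2C$. Put $\xi=1/(320K)$.

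**Step 1: Splitting.** We refine an ordered partition of $V$ into *components*, starting from $\{V\}$. A component is *large* if it has more than $q/r$ points. In each large component $B$ with $d(B)>0$, play the game of Lemma 6.1 on the support of $d$.

To obtain a plan from $d^+$ to $d^-$, use source capacities $d^+/Z$ and sink capacities $d^-/Z$. The opposite plan is treated in the same way. One call of Lemma 5.2, with $U=C$ and an accuracy $\varepsilon$ fixed below, serves all running games. Its flow and its cut decompose by components. For each $B$ there are three cases.

- **Continue.** At most $\xi d(B)/Z$ of the supply is unrouted. Decompose the flow into paths [12], and multiply their values by $Z$. Their endpoints give the *real* entries of the plan. Complete the plan greedily with *artificial* entries, of total weight at most $\xi d(B)$.
- **Abandon.** More is unrouted, and the cut in $B$ exceeds the flow in $B$ by more than $\xi d(B)/(2Z)$. Stop work on $B$.
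- **Split.** Otherwise let $X\subset B$ be the points on the source side of the cut. Replace $B$ by $B\setminus X$ followed by $X$, and start new games in the large parts.

In the last case no order arc goes from $X$ to $B\setminus X$. Let $u_B(X)$ be the capacity of the arcs of $E$ that do. The cut in $B$ has value at most $(1-\xi)d(B)/(2Z)$, and therefore
$$Zu_B(X)+\tfrac12\xi d(B)\le d^+(X)-d^-(X)\le\min\{d(X),d(B\setminus X)\}. \tag{6}$$

By (6), each part has weight at most $(1-\xi/2)d(B)$. All games therefore end within $J=O(KH/\xi)$ calls. Choose $\varepsilon=\xi/(16ZJ)$. One call abandons weight at most $2Z\varepsilon C/\xi$, so the total abandoned weight is at most $C/8$.

A point of positive weight lies in the lighter part of a split at most $H$ times. By (6), the arcs of $E$ running backward between components have total capacity at most $2CH/Z=C/4$.

**Step 2: New hubs.** Suppose the game in $B$ completes its $K$ rounds. Start mass $d(v)$ at each $v$, and move it by $P_K,\dots,P_1$ in turn. The distribution of mass is $d$ after every move. Call mass *spoiled* if it uses an artificial entry. At most $K\xi d(B)$ is spoiled.

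Call $v$ *bad* if more than a tenth of the mass starting at $v$, or of the mass ending at $v$, is spoiled. The bad points of $B$ have weight at most $20K\xi d(B)$. Over all components this is at most $C/8$. They are found by repeating the matrix-vector products with the artificial entries deleted.

Let $d_B$ equal $d$ on the other points of $B$, and zero elsewhere. Create a hub $z$ with $a_z=\psi d_B$. Assign to it the loose arcs inside $B$ that have no bad end. This adds at most $r$ hubs in total.

**Step 3: Condition (4).** Let no stored arc leave $X\subset V$. If $\mu(X\cap B)\le1/2$, every point $v\in X\cap B$ that is not bad sends unspoiled mass at least $(0.45-0.1)d(v)$ to $B\setminus X$. Otherwise every point of $B\setminus X$ that is not bad receives that much from $X\cap B$. In both cases the unspoiled mass moving out of $X$ is at least
$$\tfrac13\min\{d_B(X),d_B(V\setminus X)\}.$$

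This mass must leave $X$ along real entries. These come from $2K$ flows, multiplied by $Z$, and each move uses half of their weight. The mass is thus at most $KZ$ times the capacity of the cut $X$ in the stored network of $B$, with each hub copy placed on its cheaper side. The components are disjoint, so these capacities sum to at most the old value of $\hat u(X)$.

The new hubs therefore add at most $3KZ\psi\,\hat u(X)=\hat u(X)/H$. This proves (4) for level $i+1$.

**Step 4: New cells.** Every component that is not large becomes a cell. Every large component is subdivided by the old cells, in their old order. Property 1 is preserved.

A backward arc now either joins different components, or lies in a large component and was backward before. Keep all old and new assignments, and declare the remaining backward arcs loose. Each of these joins different components, or is an old loose arc in an abandoned component or at a bad point. Their capacity is at most $C/4+C/8+C/8$. □

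We summarize the construction.

**Algorithm 1: Solution of Optimization problem 2.2**

1. Select the random pairs of Section 3. Start with the zero flow and $U_0=1+\sum_v|b(v)|$.
2. Form the residual network. Starting at level 0, apply Lemma 6.2 until no arc is loose.
3. Apply Lemma 5.2 with $\mathcal B=\{V\}$, the residual source and sink capacities, $U=3U_0$ and $\varepsilon=1/12$.
4. If $U_0<1$, return the points on the source side of the resulting cut.
5. Otherwise augment by an integral maximum flow of the stored residual network without hubs. Replace $U_0$ by $3U_0/4$, and return to step 2.

**Theorem 6.3.** *Under Assumption 3.1, the optimal partitioning of $q$ labeled points in $\mathbb R^k$ can be computed exactly, with high probability, in time*
$$O^*\big(k\,q^{2-\gamma/25}\big).$$

*Proof.* The loose capacity is an integer, so step 2 ends within $H$ levels. Let $F$ be the maximum flow value of the full residual network. We show by induction that $F\le U_0$.

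By (4), the full network with hubs has maximum flow at most $3F$, so step 3 is permitted. Its cut has capacity at least $F$. Its flow therefore has value $\hat F\ge F-U_0/4$.

Apply (4) once more, now to a minimum cut of the stored network without hubs. It shows that step 5 augments by at least $\hat F/3$. The remaining flow value is at most
$$\tfrac23F+\tfrac1{12}U_0\le\tfrac34U_0 .$$

After $O(\log q)$ stages we have $U_0<1$, and integrality gives $F=\hat F=0$. The cut from step 3 then has capacity less than 1. Without the hubs its residual capacity is an integer, hence zero. It is therefore a minimum cut of the full network.

Together with Lemma 2.3, the algorithm makes $(\log q)^{O(1)}$ calls of Lemma 5.2. Thus $O^*(q^2/r)$ arcs are stored throughout, and the total time is $O^*(kq^2/r)$. A union bound covers all random events. □

**Corollary 6.4.** *Let $k\le c\log q$, where $2\le c\le(\log q)^{O(1)}$. The optimal partitioning can be computed exactly, with high probability, in time $q^{2-\Omega(1/\log c)}$.*

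*Proof.* Chan [7], building on Abboud, Williams and Yu [8], solves the pair test for $g$ real points in dimension $c'\log g$ in time $g^{2-\Omega(1/\log c')}$, in a range that includes $2\le c'\le(\log g)^{O(1)}$. Here we may take $c'=5c$. Assumption 3.1 thus holds with $\gamma=\Omega(1/\log c)$. Since $\gamma=\Omega(1/\log\log q)$, the factor $q^{\gamma/50}$ absorbs both $k$ and the factor hidden in $O^*$. □

**Remark 6.5.** The same proof permits positive integer sample weights up to $q^{O(1)}$. Only the precision of the thresholds in Lemma 2.3 changes.

## 7 Lower bounds

We first show that Corollary 6.4 cannot be obtained by compressing the order into a graph.

**Proposition 7.1.** *Let $k=c\log q$ with $c\ge6$. There is a sample of $2q$ points in $\{0,1\}^k$ such that every directed graph representing its order by reachability has at least $q^{2-O(1/c)}/c^2-O(q)$ arcs, even if auxiliary vertices are allowed.*

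*Proof.* Draw $q$ points whose coordinates are independently 1 with probability $3/c$. Draw another $q$ points whose coordinates are independently 0 with probability $3/c$. The expected number of pairs in which a point of the first kind is below a point of the second kind is
$$q^2(1-9/c^2)^k=q^{2-O(1/c)}.$$

Put $j=\lceil c\rceil$, and fix $j$ points of each kind. All $j^2$ relations hold with probability at most $(2e^{-3})^k\le q^{-3c}$. Such a configuration therefore exists with probability at most $q^{2j-3c}\le q^{-4}$. Hence some sample has no such configuration and has at least the expected number of relations, less one.

By Nechiporuk's bound [22], a reachability representation of a zero-one matrix with $N$ ones and no $j\times j$ all-one submatrix needs at least $N/(j-1)^2$ arcs. Apply this after attaching separate input and output vertices by $2q$ arcs. □

Theorem 6.3 also has a converse.

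**Proposition 7.2.** *The pair test for two sets with $q$ points in total reduces to one computation of an optimal partitioning of $q$ points in the same dimension.*

*Proof.* Label $A$ positive and $B$ negative. The best AUC equals 1 exactly when no point of $A$ is below or equal to a point of $B$. □

Boolean vectors $x,y$ are orthogonal exactly when $x\le\mathbf 1-y$. A saving of $\omega(1/\log c)$ for training would thus improve the bound of [8] for orthogonal vectors. Under the randomized Strong Exponential Time Hypothesis, no fixed positive saving is possible for all $c$ [21].

## 8 Discussion: relationship to earlier algorithms

The closest algorithms for the training problem represent the order by a small graph and compute flows in it [2, 10]. The same approach is used for geometric matching [24]. Proposition 7.1 describes its limit.

Streaming algorithms also solve flow problems while storing few arcs. The exact matching algorithm of [23], however, uses $q^{3/4+o(1)}$ passes. A pass costs almost $q^2$ in our setting, so we can afford only a very small power of $q$.

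Several of our ingredients come from other work. Adding violated constraints to a random sample follows Clarkson [13]. The descent in Lemma 4.3 adapts the incremental interior point method of [14]. The scaffold is modelled on the directed expander hierarchies of [17], and its hubs on the star shortcuts of [18]. Those two papers obtain running times close to quadratic in the number of vertices.

Two steps take us below that bound. Lemma 4.3 extracts each cut from a spanner, without reading the stored network. Lemma 5.2 turns $O^*(r^3)$ cuts of an incomplete network into a cut that respects every order arc.

## 9 Discussion: open problems

1. **The loss in the exponent.** We have not optimized the constant 25. Can training be done with the same exponent as the pair test?
2. **The dependence on $c$.** Section 7 ties the saving $1/\log c$ to orthogonal vectors, but does not prove that this rate is best possible.
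3. **Derandomization.** Can the random sample in Lemma 3.2 and the other random choices be avoided?
4. **Practical algorithms.** The pair test and Fact 4.1 have large overheads, and our result is asymptotic. Simpler substitutes would be needed for real data.
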